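# The Local Convergence Threshold of Two-Layer ReLU Networks Collapses under Mild Over-Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Ge and Jin showed that gradient descent on a two-layer absolute-value network reaches zero loss once the loss is below a polynomial threshold, whatever the student width. We determine how far this extends to ReLU networks. For a random teacher with $r$ neurons in dimension $d$, the answer changes at $r=2d$. Below this point, a polynomial threshold works at every width. Above it, the best possible threshold at width $m$ is $2^{-\Theta(r/q)}$ up to polynomial factors, where $q=\max\{r+d-m,1\}$. For $r=3d$, it is thus polynomial without over-parameterization and exponentially small after adding $d-1$ neurons. We also find the leading constant in the exponent as $r/d\to\infty$. The proof relates the low-loss landscape to the faces of a cube that records which teacher neurons the student has reversed.

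## 1 Introduction

Extra neurons are usually credited with making networks easier to train. Zhou, Ge and Jin (2021), henceforth ZGJ, proved that in the last phase of training their number does not affect the convergence guarantee. For a two-layer teacher with separated neurons and Gaussian inputs, gradient descent (GD) reaches zero loss from every student whose loss is below a threshold. This threshold is polynomial in the teacher's parameters and independent of the student width.

Their activation is the absolute value. They treat ReLU only after adding a linear term to the student or subtracting one from the data. For plain ReLU networks they note an obstruction to identifiability: if the teacher weights sum to zero, reversing every neuron preserves the function. That obstruction is non-generic and costs no loss, so it leaves a question open:

> *Does a plain ReLU student have a local convergence threshold that is polynomial and independent of its width?*

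For random teachers we answer this at every width.

**Theorem 1 (Informal).** *Draw $r$ Gaussian teacher neurons in $\mathbb R^d$. Let $\epsilon^*(m)$ be the largest valid threshold at width $m\ge r$, and put $q=\max\{r+d-m,1\}$. With high probability:*

1. *If $r/d$ stays below $2$, then $\epsilon^*(m)\ge1/\mathrm{poly}(r)$ for all $m$.*
2. *If $r/d$ stays above $2$, then $\epsilon^*(m)=2^{-\Theta(r/q)}$ up to $\mathrm{poly}(r)$ factors.*
3. *For fixed $d$ and $r\to\infty$, we have $\epsilon^*(r)=4^{-(1+o(1))r/d}$, and $\epsilon^*(m)=8^{-(1+o(1))r/q}$ for $m>r$.*

For example, let $r=3d$. The threshold is polynomial up to width $4d-d/\log d$, and it is $2^{-\Theta(d)}$ from width $4d-1$ on. At width $4d-1$ there are spurious local minima of exponentially small loss, surrounded by barriers of inverse-polynomial height. They reverse a constant fraction of the teacher neurons, although every global minimum at that width has the correct orientations.

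### 1.1 Related Work

**Local convergence.** Zhong et al. (2017) proved local strong convexity at exact width. Xu and Du (2023) analyzed plain over-parameterized ReLU students with one teacher neuron. For several teacher neurons, Akiyama and Suzuki (2021) use sparse regularization, and Zhou and Ge (2024) use weight decay and a linear term. We use neither. Our convergence proof borrows the descent direction, residual decomposition and test-function method of ZGJ.

**Spurious minima.** Safran and Shamir (2018) found spurious minima for orthonormal teachers. Extra neurons turn certain such minima into saddles (Safran et al., 2021; Arjevani and Field, 2022). The closest negative result is by Zimmermann et al. (2026). They construct one planar three-neuron teacher with a spurious minimum at every width, and show that a linear skip connection removes such minima. We ask how low the spurious values can be for a typical teacher, and bound this from both sides.

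**Random geometry.** The constant $2$ is the half-space threshold of Wendel (1962) and Cover (1965). Wang et al. (2022) found a transition at $2d$ *samples* in a different ReLU recovery problem. At exact width our problem is a variant of random vector balancing (Karmarkar et al., 1986; Turner et al., 2020). At larger widths, faces of the cube take the place of its vertices.

### 1.2 Outline

Section 2 sets up the model and Section 3 states the results. Section 4 shows the effect of one extra neuron in a small example. Section 5 presents the main lemmas, and Section 6 concludes. The appendices contain the full proofs.

## 2 Preliminaries

**Teacher/student setting.** We keep the parameterization of ZGJ and change only the activation.

**Definition 1.** For $x\sim N(0,I_d)$, $d\ge2$, and $W=(w_1,\dots,w_m)$ with $m\ge r$, let
$$f^*(x)=\sum_{i=1}^r\mathrm{ReLU}(w_i^{*\top}x),\qquad f_W(x)=\sum_{j=1}^m\|w_j\|\,\mathrm{ReLU}(w_j^\top x),\qquad L(W)=\tfrac12\mathbb E(f_W-f^*)^2 .$$
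GD uses a fixed step size $0<\eta\le\eta_0=c_0/(rw_{\max})$, where $c_0$ is the absolute constant in Lemma 4. The *threshold* $\epsilon^*(m)$ is the supremum of all $\epsilon$ such that every such run with $L(W^{(0)})<\epsilon$ has $L(W^{(T)})\to0$.

**Assumptions.** The lines spanned by the teacher neurons make pairwise angles at least $\Delta\in(0,\pi/2]$, and $0<w_{\min}\le\|w_i^*\|\le w_{\max}$. Fix $K\ge\max\{2,r,\Delta^{-1},w_{\max},w_{\min}^{-1}\}$.

**Notations.** Function norms and inner products are in $L^2(N(0,I_d))$. We write $X\lesssim Y$ if $X\le K^CY$ for an absolute constant $C$. The loss is *small* if $L\le K^{-C}$ for a sufficiently large absolute $C$. Put
$$b_i=\|w_i^*\|,\qquad \theta_i=w_i^*/b_i,\qquad B=\sum_ib_i,\qquad p_j=\|w_j\|w_j .$$
Since $\mathrm{ReLU}(z)=(|z|+z)/2$, and even functions are orthogonal to odd ones,
$$L=\tfrac18\big(\|R\|^2+\|\ell\|^2\big),\qquad R(x)=\sum_j|p_j^\top x|-\sum_i|w_i^{*\top}x|,\qquad \ell=\sum_jp_j-\sum_iw_i^*. \tag{1}$$
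The identity $\mathbb ER=\sqrt{2/\pi}\,(\|W\|_F^2-B)$ gives
$$\|W\|_F^2\le B+4\sqrt L. \tag{2}$$

**The cube of reversals.** Let $A=(w_1^*,\dots,w_r^*)\in\mathbb R^{d\times r}$ and $t\in[0,1]^r$. Suppose the student replaces each $w_i^*$ by the two vectors $(1-t_i)w_i^*$ and $-t_iw_i^*$. Then $R=0$ and $\ell=-2At$. Each fractional coordinate of $t$ costs one extra neuron. For a face $F$ of the cube, define
$$\gamma(F)=\min_{t\in F}\|At\|,\qquad \gamma_k=\min\{\gamma(F):\dim F\le k,\ \gamma(F)>0\}.$$
Note that $0<\gamma_k\le K$. Finally, set $\chi=2$ if $m=r$, and $\chi=3$ if $m>r$.

## 3 Main Results

### 3.1 Local Convergence

For any teacher, the gradient bound and rate of ZGJ hold for ReLU below a threshold set by $\gamma_{m-r}$.

**Theorem 2 (Local Convergence).** *There is an absolute constant $C$ such that, if $L(W)\le K^{-C}\gamma_{m-r}^{\chi}$, then*
$$\|\nabla L(W)\|_F^2\ge\frac{L(W)^2}{50\,rw_{\max}},$$
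*and GD started at $W$ satisfies $L(W^{(T)})\le100\,rw_{\max}/(\eta T)$.*

### 3.2 Spurious Valleys

A *spurious valley of height $h$* is a nonempty union of connected components of $\{L<h\}$ on which $L$ attains a positive minimum. It is an open set, and it contains a spurious local minimum.

**Theorem 3 (Spurious Valleys).** *There are absolute constants $C,C'$ with the following property. Let $F$ be a $k$-dimensional face with $0<\gamma(F)\le K^{-C}$. Suppose $\|At\|\ge1/K$ on the relative boundary of $F$, which is empty if $k=0$. Then at width $m=r+k$ there is a spurious valley $\mathcal V$ of height $K^{-C'}$ with*
$$K^{-C}\gamma(F)^\chi\le\min_{\mathcal V}L\le K^C\gamma(F)^\chi .$$
*GD cannot leave $\mathcal V$. If $t_i=1$ throughout $F$, then teacher neuron $i$ is missed: at every point of $\mathcal V$, all student neurons make an angle greater than $\Delta/2$ with $w_i^*$.*

### 3.3 Random Teachers

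Let the $w_i^*$ be independent $N(0,I_d/d)$ vectors. "With high probability" means with probability $1-o(1)$ as $r\to\infty$, uniformly in the admissible $d$ and $m$. Constants in this subsection may depend on $\alpha$.

**Theorem 4 (Below the Transition).** *Fix $\alpha<2$ and let $r\le\alpha d$. With high probability, $\epsilon^*(m)\ge r^{-C}$ for all $m\ge r$.*

**Theorem 5 (Main Result).** *For each $\alpha>2$ there are constants $0<\beta_1<1<\beta_2$ and $c,C>0$, with $\beta_1,\beta_2\to1$ as $\alpha\to\infty$, such that the following holds. Let $r\ge\alpha d$, $m\ge r$ and $q=\max\{r+d-m,1\}$. With high probability,*
$$r^{-C}\,2^{-\chi\beta_2r/q}\ \le\ \epsilon^*(m)\ \le\ r^{C}\,2^{-\chi\beta_1r/q}.$$
*If $m\le r+d-1$ and $q\le cr/\log r$, the upper bound is witnessed by a spurious valley of height at least $r^{-C}$ in which at least $cr$ teacher neurons are missed.*

The lower bounds in both theorems come with the rate of Theorem 2. The proofs also show that all these bounds hold for the infimum of the positive losses at stationary points.

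## 4 Exact Width v.s. One Extra Neuron

Three linearly independent teacher neurons already show that no threshold can depend only on $\Delta,r,w_{\min},w_{\max}$.

**Claim 1.** *Let $w_1^*=(1,1,0)$, $w_2^*=(1,-1,0)$ and $w_3^*=(-4,0,\zeta)$. As $\zeta\downarrow0$, we have $\epsilon^*(3)=\Omega(1)$, while $\epsilon^*(m)=\Theta(\zeta^3)$ for every $m\ge4$.*

At width three, the student can only reverse whole neurons, and no nonempty subset of the teacher weights has a small sum. A fourth neuron lets it reverse $w_1^*$, $w_2^*$ and *half* of $w_3^*$. This leaves a linear error of norm $\zeta$.

The student can then cancel that error by tilting its two copies of the third neuron. The tilt changes $R$ by $O(\zeta)$ on a wedge of angle $O(\zeta)$, so it costs only $O(\zeta^3)$. This is the cubic effect in Claim 2 of ZGJ, and it explains why $\chi$ jumps from $2$ to $3$.

## 5 Proof Overview: Local Geometry and Faces of the Cube

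Assign each nonzero student neuron to a nearest teacher line, and let $T_i$ be the set assigned to teacher $i$. For $j\in T_i$, write $p_j=s_ja_ju_j$. Here $a_j=\|w_j\|^2$, $s_j\in\{\pm1\}$, and the unit vector $u_j$ makes an angle $\delta_j\le\pi/2$ with $\theta_i$. Put
$$M_i=\sum_{j\in T_i}a_j,\qquad v_i=\sum_{j\in T_i}a_ju_j-w_i^* .$$

### 5.1 Local Geometry: From Students to Points of the Cube

The even residual $R$ determines the student up to reversals.

**Lemma 1 (Stability).** *There is an absolute $C_1\ge1$ such that, for all $W$ and $0<\tau\le1$,*
$$\text{(a)}\quad \sum_i\big(|M_i-b_i|+\|v_i\|\big)+\sum_ja_j\delta_j^2\le K^{C_1}\|R\|,$$
$$\text{(b)}\quad \sum_ja_j\delta_j\min\{\delta_j,\tau\}\le K^{C_1}\sqrt\tau\,\|R\|.$$

Set $\tau_0=(16K^{2C_1})^{-2}\le\Delta/3$, and call student $j$ *near* if $\delta_j\le\tau_0$. Let $M_i^\pm$ be the sum of $a_j$ over near students in $T_i$ with $s_j=\pm1$. Put $\widehat M_i=M_i^++M_i^-$ and $t_i(W)=M_i^-/\widehat M_i$.

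**Lemma 2 (Reversal Vector).** *If the loss is small, then $\widehat M_i\ge b_i/2$ for all $i$, the vector $t(W)$ has at most $m-r$ fractional coordinates, and $\|At(W)\|\lesssim L^{1/\chi}$.*

### 5.2 Local Convergence (Theorem 2): Choosing the Target

The descent direction of ZGJ moves students toward teacher lines. For ReLU, its target must also have no linear error. The next lemma finds such a target without increasing any mass by more than a constant factor.

**Lemma 3.** *Suppose $t\in[0,1]^r$ has at most $k$ fractional coordinates and $\|At\|\le\gamma_k/2$. Then some $\bar t\in[0,1]^r$ satisfies $A\bar t=0$, $\bar t_i\le2t_i$ and $1-\bar t_i\le2(1-t_i)$ for all $i$.*

**Lemma 4 (Descent).** *There is an absolute $c_0>0$ such that, if $L(W)\le B^2/16$ and $0\le\eta\le c_0/B$, then $L(W-\eta\nabla L(W))\le L(W)-\frac\eta2\|\nabla L(W)\|_F^2$.*

### 5.3 Main Result (Theorem 5): Finding a Bad Face

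To apply Theorem 3 we need a face of dimension $k=d-q$ whose image is exponentially close to the origin, while the image of its boundary is not. We use the $k$ fractional coordinates to solve $k$ rows of $At=0$ exactly, in exponentially many ways. We then choose among these solutions to make the other $q$ rows small.

The first step is where $r>2d$ is needed. For $g\sim N(0,1)$, consider the condition
$$s\Big[(1-\beta)\,\mathbb P(0<g<1/s)-(2\alpha)^{-1/2}\Big]>4\sqrt{\beta/\alpha},\qquad 0<s\le1,\quad 0<\beta<1. \tag{3}$$
For $\alpha>2$ it holds if we take first $s$ and then $\beta$ small. For any $\beta<1$ it holds with $s=1$ once $\alpha$ is large.

**Lemma 5.** *Assume (3), let $1\le k\le r/\alpha$, and put $\varrho=2r\sqrt{\beta/\alpha}$ and $n=r-\lfloor\beta r\rfloor$. For a standard Gaussian $k\times n$ matrix $H$, with high probability $H[0,1]^n$ contains the ball of radius $2\varrho$ about the origin.*

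The second step shows that a Gaussian right-hand side is solved well inside some face.

**Lemma 6.** *Let $H\in\mathbb R^{k\times n}$, $1\le k\le n\le r$, have nonzero columns of norm at most $r$. Suppose $H[0,1]^n$ contains the ball of radius $2\varrho$ about the origin, where $1\le\varrho\le r$. Let $y\sim N(0,\sigma^2I_k)$ with $\sigma\ge1$. With probability at least $\mathbb P(\|y\|<\varrho)-10/r$, there is a $k$-dimensional face $F$ such that $HF$ contains the ball of radius $r^{-5}$ about $y$.*

We have little control over the correlations among these solutions. The last step therefore treats an arbitrary large family.

**Lemma 7.** *For each $c_1\in(0,1)$ there is $C$ such that the following holds for large $r$. Let $\mathcal F\subset[0,1]^r$ consist of points whose restrictions to a fixed set of coordinates are distinct $0/1$ vectors. Let $q\ge1$, $0<\epsilon\le1$ and $|\mathcal F|\ge e^{c_1r}(r^C/\epsilon)^q$. For a standard Gaussian $q\times r$ matrix $G$, with probability at least $1-Cq/r$ some $t\in\mathcal F$ has $\|Gt\|_\infty\le\epsilon\sqrt r$.*

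## 6 Conclusion

For random ReLU teachers, a polynomial width-independent threshold exists below $r=2d$ and fails above it. Theorem 5 describes how extra neurons lower the threshold.

Several questions remain. We do not determine the constant in the exponent at a fixed ratio $r/d$. For $m\ge r+d$, our bad points are stationary, but we do not claim that they are local minima. Finally, the threshold concerns all low-loss initializations, and we do not estimate how often a random initialization enters a spurious valley.

## A Proof of Local Convergence (Theorem 2)

We use two estimates on wedges. Let $u,u'$ be unit vectors at angle $\delta$, and let $D=\{x:(u^\top x)(u'^\top x)<0\}$. For every unit vector $e$,
$$\mathbb E[(e^\top x)^2\mathbb I_D]\le\delta,\qquad \mathbb E[(u^\top x)^2\mathbb I_D]\le\delta^3. \tag{4}$$
For the first, project $x$ onto the span of $u,u',e$. The squared norm of this projection has mean at most $3$ and is independent of $D$, and $\mathbb P(D)=\delta/\pi$. The second follows from the first because $|u^\top x|\le|(u-u')^\top x|$ on $D$.

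For $j\in T_i$, let $D_j$ be the wedge of $u_j$ and $\theta_i$. The residual decomposition of ZGJ is $R=R_1+R_2$, where
$$R_1=\sum_iv_i^\top x\,\operatorname{sgn}(\theta_i^\top x),\qquad R_2=2\sum_ja_j|u_j^\top x|\,\mathbb I_{D_j}\ge0 .$$

### A.1 Proof of Theorem 2

Since $\gamma_{m-r}\le K$, the loss is small. By Lemma 2, the vector $t=t(W)$ satisfies $\|At\|\le\gamma_{m-r}/2$. Take $\bar t$ from Lemma 3. For near $j\in T_i$, put
$$\tilde a_j=a_j\frac{b_i\bar t_i}{M_i^-}\ \text{ if }s_j=-1,\qquad \tilde a_j=a_j\frac{b_i(1-\bar t_i)}{M_i^+}\ \text{ if }s_j=1.$$
Put $\tilde a_j=0$ for the other students, and let $\tilde p_j=s_j\tilde a_j\theta_i$. Then
$$0\le\tilde a_j\le4a_j,\qquad\sum_{j\in T_i}\tilde a_j=b_i,\qquad\sum_j\tilde p_j=\sum_iw_i^*-2A\bar t=\sum_iw_i^*.$$

For $w_j\ne0$, the Jacobian of $w_j\mapsto p_j$ is $\|w_j\|(I+u_ju_j^\top)$. Let $U_j$ be the preimage of $p_j-\tilde p_j$ under this matrix, and let $U_j=0$ if $w_j=0$. Then $\|U_j\|\le5\|w_j\|$. Differentiating (1) gives
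$$4\langle\nabla L,U\rangle=\|\ell\|^2+\|R\|^2+\langle R,Q\rangle,\qquad Q=2\sum_i\sum_{j\in T_i}\tilde a_j|\theta_i^\top x|\,\mathbb I_{D_j}.$$
Both $Q$ and $R_2$ are nonnegative. By Cauchy–Schwarz, (4) and Lemma 1,
$$\langle R,Q\rangle\ge\langle R_1,Q\rangle\ge-8\sum_i\|v_i\|\sum_{j\text{ near}}a_j\delta_j^2\ge-8K^{2C_1}\sqrt{\tau_0}\,\|R\|^2=-\tfrac12\|R\|^2.$$
Hence $\langle\nabla L,U\rangle\ge L$. By (2), $\|U\|_F^2\le50B$, so $\|\nabla L\|_F^2\ge L^2/(50B)$.

By Lemma 4, a GD step lowers the loss by at least $\eta L^2/(100B)$. The hypothesis of the theorem therefore persists, and $1/L$ grows by at least $\eta/(100B)$ per step while $L>0$. Finally, $B\le rw_{\max}$. ∎

### A.2 Proof of Lemma 1

**Part (a).** The normalized Hermite coefficients of $|z|$ satisfy, for even $n\ge4$,
$$\sigma_n^2=\frac2\pi\frac{((n-3)!!)^2}{n!}\ge\frac1{4n^3}.$$
Projecting $R$ onto the Hermite polynomials of degree $n$ therefore gives
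$$\Big\|\sum_ja_ju_j^{\otimes n}-\sum_ib_i\theta_i^{\otimes n}\Big\|_F\le2n^{3/2}\|R\|. \tag{5}$$
Define
$$z_i=\sum_{j\in T_i}a_j(u_j-\theta_i)=v_i-(M_i-b_i)\theta_i,\qquad E=\sum_i\big(|M_i-b_i|+\|z_i\|\big)+\sum_ja_j\delta_j^2 .$$

Fix a teacher $l$ and a unit vector $e$. Let $\psi(u)=(\theta_l^\top u)^{n-1}e^\top u$ and $\Lambda_i=\sum_{j\in T_i}a_j\psi(u_j)-b_i\psi(\theta_i)$. For $i\ne l$ and $j\in T_i$, we have $|\theta_l^\top u|\le\cos(\Delta/2)$ on the segment from $\theta_i$ to $u_j$. On that segment, $\psi$, its gradient and its Hessian have norm at most $\xi=n^2\cos^{n-3}(\Delta/2)$. Taylor expansion at each $\theta_i$ gives $\sum_{i\ne l}|\Lambda_i|\le\xi E$. Together with (5),
$$|\Lambda_l|\le\omega:=2n^{3/2}\|R\|+\xi E .$$

Put $S_l=\sum_{j\in T_l}a_j(1-\cos^n\delta_j)\ge0$. Taking $e=\theta_l$ gives $|M_l-b_l-S_l|\le\omega$. Also $|\sum_l(M_l-b_l)|=\sqrt{\pi/2}\,|\mathbb ER|\le\omega$. Since $1-\cos^n\delta\ge\delta^2/3$ on $[0,\pi/2]$, we obtain
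$$\sum_lS_l\le2r\omega,\qquad\sum_l|M_l-b_l|\le3r\omega,\qquad\sum_ja_j\delta_j^2\le6r\omega.$$
For arbitrary $e$ we have $|\Lambda_l-e^\top v_l|\le S_l$. Hence $\sum_l\|v_l\|\le3r\omega$ and $E\le15r\omega$.

Choose an even $n=O(K^3)$ with $\xi\le1/(30r)$. Then $\omega\le4n^{3/2}\|R\|$, which proves (a).

**Part (b).** By (a), $\|R_2\|\le\|R\|+\sum_i\|v_i\|\lesssim\|R\|$. For $j\in T_i$, choose coordinates in which $\theta_i^\top x=x_1$ and $u_j^\top x=x_1\cos\delta_j+x_2\sin\delta_j$. The event
$$x_2\ge2,\qquad-\min\{\sin\delta_j,\tau\}\le x_1<0$$
has probability $\Omega(\min\{\delta_j,\tau\})$. It lies in $D_j\cap\{|\theta_i^\top x|\le\tau\}$, and $u_j^\top x\ge\sin\delta_j$ on it. All terms of $R_2$ are nonnegative, so
$$\sum_{j\in T_i}a_j\delta_j\min\{\delta_j,\tau\}\le C\big\langle R_2,\mathbb I_{|\theta_i^\top x|\le\tau}\big\rangle\le C\sqrt\tau\,\|R_2\|.$$
Summing over $i$ proves (b). ∎

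### A.3 Proof of Lemma 2

By Lemma 1(a), the students that are not near have total mass at most $\tau_0^{-2}\sum_ja_j\delta_j^2\lesssim\|R\|$. Thus $\sum_i|\widehat M_i-b_i|\lesssim\|R\|$, and $\widehat M_i\ge b_i/2$ when the loss is small. Every teacher then has a near student, and a fractional $t_i$ requires two. So at most $m-r$ coordinates are fractional.

We have the identity
$$\ell+2At=\sum_{j\text{ not near}}p_j+\sum_i(1-2t_i)(\widehat M_i-b_i)\theta_i+\sum_i\sum_{j\in T_i\text{ near}}s_ja_j(u_j-\theta_i).$$
The vector $\ell$ and the first two sums have norm $\lesssim L^{1/2}$. If $m=r$, each $T_i$ is a single near student. The last sum is then $\sum_i\pm z_i$, which also has norm $\lesssim L^{1/2}$.

For general $m$, Lemma 1(b) and (2) bound the norm of the last sum by
$$\sum_ja_j\delta_j\le\tau\sum_ja_j+\frac1\tau\sum_ja_j\delta_j\min\{\delta_j,\tau\}\lesssim\tau+\sqrt{L/\tau}.$$
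Take $\tau=L^{1/3}$, or let $\tau\to0$ if $L=0$. ∎

### A.4 Proof of Lemma 3

Let $F$ be the smallest face containing $t$. Since $\gamma(F)<\gamma_k$, the face meets $\ker A$. By compactness, we may choose a representation
$$t=(1-\rho)\bar t+\rho t',\qquad\bar t\in F\cap\ker A,\quad t'\in F,$$
with $\rho\in[0,1]$ minimal.

Suppose $\rho>1/2$. Then $\|At'\|<\gamma_k$, so the smallest face $F'$ containing $t'$ also contains some $t''\in\ker A$. As $t'$ is in the relative interior of $F'$, we can write $t'=\kappa t''+(1-\kappa)t'''$ with $0<\kappa<1$ and $t'''\in F'$. Substituting lowers $\rho$ to $(1-\kappa)\rho$, a contradiction. Hence $\rho\le1/2$, which gives both inequalities. ∎

### A.5 Proof of Lemma 4

Fix $W$, and let $\Phi(w)=\|w\|\langle f_W-f^*,\mathrm{ReLU}(w^\top x)\rangle$. Then
$$L(W+U)-L(W)=\sum_j\big[\Phi(w_j+U_j)-\Phi(w_j)\big]+\tfrac12\|f_{W+U}-f_W\|^2 .$$
We have $\nabla\Phi(0)=0$. For $w\neq0$ and $u=w/\|w\|$,
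$$\nabla\Phi(w)=\|w\|(I+uu^\top)\Psi(u),\qquad\Psi(u)=\mathbb E\big[(f_W-f^*)\,x\,\mathbb I_{u^\top x>0}\big].$$
By (2), $f_W-f^*$ is a signed combination of unit ReLUs with total weight at most $3B$. Hence $\|\Psi\|\le3B$, and (4) shows that $\Psi$ is $O(B)$-Lipschitz on the sphere. By homogeneity, $\nabla\Phi$ is $O(B)$-Lipschitz on $\mathbb R^d$.

Also $\|f_{W+U}-f_W\|\le(2\|W\|_F+\|U\|_F)\|U\|_F$. So for $\|U\|_F\le\|W\|_F$,
$$L(W+U)\le L(W)+\langle\nabla L,U\rangle+O(B)\|U\|_F^2.$$
Since $\|\nabla L\|_F\le6B\|W\|_F$, we may take $U=-\eta\nabla L$. The lemma follows for small $c_0$. ∎

## B Proof of Spurious Valleys (Theorem 3)

### B.1 Proof of Theorem 3

Assign one student to $\theta_i$ if $t_i=0$ on $F$, one to $-\theta_i$ if $t_i=1$ on $F$, and one to each if coordinate $i$ is free. Let $\Omega$ be the set of $W$ in which every student lies in the closed cone of half-angle $\tau_0$ around its assigned direction. Put $\mathcal V=\Omega\cap\{L<K^{-C'}\}$, with $C'$ large.

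Moving a free coordinate to $0$ or $1$ reaches the boundary of $F$. Therefore
$$t\in F,\ \ \|At\|\le\frac1{2K}\quad\Longrightarrow\quad b_i\min\{t_i,1-t_i\}\ge\frac1{2K}\ \text{ for all free }i. \tag{6}$$

**Step 1: the barrier.** Let $W\in\mathcal V$. Lemma 2 applies, $t(W)\in F$, and $\|At(W)\|\le1/(2K)$. By (6) and $\widehat M_i\ge b_i/2$, every student has $a_j\ge1/(4K)$. Lemma 1(a) now gives $\delta_j^2\lesssim\sqrt L$, so $\delta_j<\tau_0$.

Thus $\mathcal V$ lies in the interior of the closed set $\Omega$. It is both open and closed in $\{L<K^{-C'}\}$, so it is a union of components. On $\mathcal V$ we also have
$$\gamma(F)\le\|At(W)\|\lesssim L^{1/\chi},$$
which is the required lower bound on the loss.

**Step 2: a point of low loss.** Choose $t\in F$ such that $z=At$ has norm $\gamma(F)$. Set $p_j=(1-t_i)w_i^*$ for the student assigned to $\theta_i$, and $p_j=-t_iw_i^*$ for the student assigned to $-\theta_i$. Then $R=0$, $\ell=-2z$ and $L=\gamma(F)^2/2$. This suffices if $k=0$.

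If $k\ge1$, pick one free coordinate $i$ and change its two vectors to
$$p^+=(1-t_i)w_i^*+z,\qquad p^-=-t_iw_i^*+z.$$
Now $\ell=0$. By (6), both vectors have turned by an angle $\lesssim\gamma(F)$, so the student remains in $\Omega$. Since $p^+-p^-=w_i^*$,
$$R=|p^{+\top}x|+|p^{-\top}x|-|w_i^{*\top}x|=2\min\{|p^{+\top}x|,|p^{-\top}x|\}\,\mathbb I_D,$$
where $D$ is the wedge of $p^+$ and $-p^-$. By (4), $L\lesssim\gamma(F)^3$.

**Step 3: conclusion.** For large $C$, the point from Step 2 lies in $\mathcal V$. By (2), $L$ attains its minimum over $\Omega$, and the minimizer must lie in $\mathcal V$. By Lemma 4, the loss along the segment of a GD step never exceeds its initial value. So GD cannot change components.

Finally, suppose $t_i=1$ on $F$. Every assigned direction is then at angle at least $\Delta$ from $\theta_i$. Since $\tau_0\le\Delta/3$, teacher $i$ is missed. ∎

### B.2 Proof of Claim 1

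We may take $K=5$. Every nonempty subset sum of the teacher weights has first coordinate of absolute value at least $1$, so $\gamma_0\ge1$. A face that avoids the origin has some $t_i\equiv1$, and $|\det A|=2\zeta$. Hence $\gamma_k\ge\sigma_{\min}(A)=\Omega(\zeta)$ for all $k$. Theorem 2 gives both lower bounds.

On the edge $F=\{t_1=t_2=1\}$ we have $At=(2-4t_3,0,\zeta t_3)$. So $0<\gamma(F)\le\zeta/2$, while $\|At\|\ge2$ at the endpoints. Theorem 3 gives a local minimum with positive loss $O(\zeta^3)$ at width four. Padding it with zero neurons gives a stationary point at every larger width. ∎

## C Proofs for Random Teachers (Theorems 4 and 5)

With high probability we may take $K=r^6$. Indeed, the angle between two random lines has a nondecreasing density on $[0,\pi/2]$, so it is below $1/K$ with probability at most $1/K$. Standard chi-square bounds give $\mathbb P(\|w_i^*\|\notin[1/K,K])=O(K^{-2})$. A union bound covers all neurons and pairs.

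We use the following standard consequence of Gordon's (1985) comparison inequality and Gaussian concentration. Write $w(V)=\mathbb E\max_{v\in V}g^\top v$ for a standard Gaussian vector $g$. Let $U$ be a compact set of unit vectors, and $V$ a compact set of vectors of norm at most $\rho$. For a standard Gaussian matrix $G$ and $h>0$, with probability at least $1-e^{-h^2/2}$,
$$\min_{u\in U}\max_{v\in V}u^\top Gv\ge w(V)-\rho\,\big(w(U)+h\big). \tag{7}$$

### C.1 Proof of Theorem 4

Apply (7) to $G=\sqrt d\,A^\top$, with $U$ the nonnegative unit vectors in $\mathbb R^r$ and $V$ the unit ball in $\mathbb R^d$. Here $w(U)\le\sqrt{r/2}$ and $w(V)\ge\sqrt{d-1}$. With high probability,
$$\|At\|\ge\big(1-\sqrt{\alpha/2}-o(1)\big)\|t\|\qquad\text{for all }t\ge0.$$
A face that avoids the origin has some $t_i\equiv1$. Hence $\gamma_k=\Omega(1)$ for all $k$, and Theorem 2 applies. ∎

### C.2 Proof of Theorem 5

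**Part 1: lower bound.** We first show that $\gamma_k=\gamma_{d-1}$ for $k\ge d$. Suppose $\gamma(F)>0$, and choose a minimizer $t\in F$ with the fewest fractional coordinates. The corresponding columns of $A$ are independent, since otherwise we could move along their kernel until one more coordinate became integral. They are also orthogonal to $At\ne0$. So there are at most $d-1$ of them, and the smallest face containing $t$ has the same value of $\gamma$. In all cases, therefore, $\gamma_{m-r}=\gamma_{d-q}$.

Let $\beta_2=1+h_2(1/\alpha)$, where $h_2$ is the binary entropy function. The number of faces of dimension at most $d-q$ is at most $2^r\sum_{j\le d}\binom rj\le2^{\beta_2r}$.

Take such a face $F$ that avoids the origin, and let $S\ne\emptyset$ be its set of coordinates fixed at $1$. Then $\gamma(F)$ is at least the distance from $\sum_{i\in S}w_i^*$ to the span of the free columns. This sum is independent of the span, which has codimension at least $q$. Thus
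$$\mathbb P\big(\gamma(F)\le\epsilon\big)\le(\epsilon\sqrt d)^q. \tag{8}$$
A union bound gives $\gamma_{d-q}\ge r^{-2}2^{-\beta_2r/q}$ with probability at least $1-1/r$. Theorem 2 gives the lower bound.

The same estimate proves the remark on global minima in Section 1. By (8) and general position, almost surely $t=0$ is the only point of the cube with $At=0$ and at most $d-1$ fractional coordinates. By Lemmas 1 and 2, every zero-loss student of width at most $r+d-1$ then has the correct orientations.

**Part 2: upper bound.** Choose $\beta=\beta(\alpha)$ satisfying (3), with $\beta\to1$ as $\alpha\to\infty$. Put $\beta_1=\beta^2$ and $k=d-q$. Assume first that $q\le cr/\log r$, where $c$ is a small constant.

Let $H$ consist of the first $k$ rows of $\sqrt d\,A$, and $G$ of the other $q$ rows. Split the coordinates into a set $N$ of size $\lfloor\beta r\rfloor$ and its complement $I$. Consider the subsets $S\subset N$ with $|S|\ge|N|/2$. There are at least $2^{|N|-1}$ of them.

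Suppose $k\ge1$. By Lemma 5, with high probability $H_I$ satisfies the hypotheses of Lemma 6; note that (3) implies $\varrho\le r$. Condition on such an $H_I$. Each vector $y_S=-H_N\mathbf 1_S$ has law $N(0,|S|I_k)$, and $\mathbb P(\|y_S\|\ge\varrho)\le e^{-r/(2\alpha)}$. By Lemma 6 and Markov's inequality, with high probability at least half of the sets $S$ have a $k$-dimensional face $F_S$ and a point $t^S\in F_S$ such that
$$t_N=\mathbf 1_S\ \text{ on }F_S,\qquad Ht^S=0,\qquad\|Ht\|\ge r^{-5}\ \text{ on the relative boundary of }F_S .$$
The last property holds because $H$ maps $F_S$ bijectively onto a parallelotope that contains the ball of radius $r^{-5}$ about the origin. If $k=0$, simply take $t^S=\mathbf 1_S$ and $F_S=\{t^S\}$.

The family $\mathcal F=\{t^S\}$ has at least $2^{|N|-2}$ points and is independent of $G$. Apply Lemma 7 with $c_1=(\beta-\beta_1)/2$ and $\epsilon=r^C2^{-\beta_1r/q}$, which is at most $1$ when $c$ is small. With probability $1-O(1/\log r)$, some $S$ satisfies
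$$\gamma(F_S)\le\|Gt^S\|/\sqrt d\le r^{C+1}2^{-\beta_1r/q}.$$
By (8), $\gamma(F_S)>0$ almost surely. On the boundary of $F_S$ we have $\|At\|\ge r^{-5}/\sqrt d\ge1/K$. For small $c$, Theorem 3 applies. It gives the required valley at width $r+k$, with at least $|S|=\Omega(r)$ teacher neurons missed.

If $m\le r+d-1$, then $m=r+k$ and we are done. For larger $m$, pad the local minimum with zero neurons to obtain a stationary point with the same loss.

Finally, if $q>cr/\log r$, then $2^{\chi\beta_1r/q}$ is polynomial in $r$. The upper bound then follows from the stationary point $W=0$, since $0<L(0)\le B^2/2\le r^{14}$. ∎

### C.3 Proof of Lemma 5

Let $V=\{t\in[0,1]^n:\|t\|\le s\sqrt{n/2}\}$. For $g\sim N(0,I_n)$, put $t_i=\min\{s\,\mathrm{ReLU}(g_i),1\}$. Then $\mathbb Et_i^2<s^2/2$, and Gaussian integration by parts gives $\mathbb E[g_it_i]=s\,\mathbb P(0<g_1<1/s)$. Since $0\in V$, the law of large numbers yields
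$$w(V)\ge\big(s\,\mathbb P(0<g_1<1/s)-o(1)\big)n .$$
Apply (7) with $U$ the unit sphere of $\mathbb R^k$ and $h=r^{1/4}$. Here $w(U)\le\sqrt{r/\alpha}$. By (3), with high probability $\max_{t\in V}u^\top Ht\ge2\varrho$ for every unit vector $u$. The convex set $H[0,1]^n$ therefore contains the stated ball. ∎

### C.4 Proof of Lemma 6

We select the face by a random linear program. Draw a cost vector $c$ uniformly from $(0,1)^n$, independently of $y$, and minimize $c^\top t$ subject to $Ht=y$ and $t\in[0,1]^n$. Write $h_i$ for the columns of $H$.

Call $(y,c)$ *generic* if:

- $\|y\|<\varrho$;
- $y$ lies in no image $HF'$ of a face with $\dim HF'<k$;
- $c_i\ne h_i^\top H_J^{-\top}c_J$ whenever $H_J$ is an invertible $k\times k$ submatrix and $i\notin J$.

The generic pairs form an open set of probability $\mathbb P(\|y\|<\varrho)$.

For a generic pair, an optimal vertex $t$ has exactly $k$ fractional coordinates, forming a set $J$ with $H_J$ invertible. By duality, $t$ minimizes $(c-H^\top\lambda)^\top t$ over the cube, where $\lambda=H_J^{-\top}c_J$. The coefficients outside $J$ are nonzero. So the optimum is unique, and its face $F$ is locally constant in $(y,c)$.

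Comparing $t$ with a point $t'$ of the cube such that $Ht'=y+\varrho\lambda/\|\lambda\|$ gives $\|\lambda\|\le n/\varrho\le r$. Comparing the optimality conditions of two generic pairs gives
$$(\lambda-\lambda')^\top(y-y')-(t-t')^\top(c-c')\ge0. \tag{9}$$

**Step 1: $H_J$ is well conditioned.** We use Minty's change of variables for monotone maps, as in Alberti and Ambrosio (1999). Put $g_{il}=(H_J^{-1})_{il}$ for $i\in J$, and $g_{il}=0$ otherwise. Fix all coordinates except $y_l$ and $c_i$. On the generic pairs, consider the map
$$(y_l,c_i)\mapsto(y_l+\lambda_l,\ c_i-t_i).$$
It is injective by (9). Locally, $t$ depends only on $y$ and $\lambda$ depends only on $c$, with $\partial t_i/\partial y_l=\partial\lambda_l/\partial c_i=g_{il}$. The Jacobian determinant is therefore $1+g_{il}^2$.

The image lies in $[-2r,2r]\times[-1,1]$, and $(y_l,c_i)$ has density at most $1$. Changing variables gives $\mathbb E[g_{il}^2\,\mathbb I_{\text{generic}}]\le8r$. Sum over $i,l$ and apply Markov's inequality. The generic pairs with $\|H_J^{-1}\|_F>r^2$ have probability at most $8/r$.

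**Step 2: $t_J$ is far from the boundary.** This is an isolation argument in the style of Beier and Vöcking (2006). Fix $i$ and $c$, and restrict $y$ to a line $y_0+sh_i$.

At a generic pair with $0<t_i<1$, convexity shows that $t$ remains the unique optimum when the bounds on coordinate $i$ are dropped. Changing $s$ only translates this relaxed problem along coordinate $i$. So $t_i-s$ takes the same value at all generic points of the line where $t_i$ is fractional.

Consequently, the generic values of $s$ with $0<\min\{t_i,1-t_i\}<r^{-3}$ have measure at most $2r^{-3}$. The conditional density of $s$ is at most $\|h_i\|\le r$. A union bound over $i$ gives failure probability at most $2/r$.

Outside these two failure events, changing $y$ by at most $r^{-5}$ changes $t_J$ by at most $r^{-3}$, so the solution stays in $F$. ∎

### C.5 Proof of Lemma 7

We expose one row at a time, as is done for the binary perceptron (Talagrand, 1999). Constants may depend on $c_1$. Divide the points by $\sqrt r$, so that they lie in the unit ball.

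**Claim C.1.** *Every subfamily $\mathcal X$ with $|\mathcal X|\ge e^{c_1r}/\epsilon$ has a subset $\mathcal H$ of size at most $r^{C_2}/\epsilon$ such that, for $g\sim N(0,I_r)$,*
$$\mathbb P\Big(\min_{x\in\mathcal H}|g^\top x|\le\epsilon\Big)\ge1-C_2/r .$$

Assume the claim, and put $M=r^{C_2}/\epsilon$. From any family $\mathcal X$ of size at least $2e^{c_1r}/\epsilon$, repeatedly remove such subsets until less than half remains. This produces at least $|\mathcal X|/(2M)$ disjoint subsets. By Markov's inequality, with probability at least $1-2C_2/r$, at least half of them contain a point with $|g^\top x|\le\epsilon$.

So one row retains at least a fraction $1/(4M)$ of the family. If $|\mathcal F|\ge e^{c_1r}(4M)^q$, we can repeat this for all $q$ independent rows. This proves the lemma.

**Proof of Claim C.1.**

*Step 1: a tilt with small correlations.* The idea of trading entropy for small correlations appears in Eldan (2020). Here one tilt suffices. Let $\lambda=c_1r/8$, and let $h_0$ maximize
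$$\log\sum_{x\in\mathcal X}e^{h^\top x}-\frac{\|h\|^2}{2\lambda}.$$
Let $\nu(x)\propto e^{h_0^\top x}$ be a probability measure on $\mathcal X$. Its mean is $\bar x=h_0/\lambda$, so $\|h_0\|\le\lambda$ and $\nu(x)\le e^{2\lambda}/|\mathcal X|\le\epsilon e^{-3c_1r/4}$. Comparing $h_0+h$ with $h_0$ gives
$$\mathbb E_\nu e^{h^\top(x-\bar x)}\le e^{\|h\|^2/(2\lambda)}\qquad\text{for all }h. \tag{10}$$

Two points in a ball of radius $2\kappa$ differ in at most $16\kappa^2r$ of the $0/1$ coordinates. Choose a constant $\kappa\in(0,1)$ so small that such a ball contains at most $e^{c_1r/4}$ points. The unit ball of a subspace $V$ of dimension at most two has a $\kappa$-net of size at most $9/\kappa^2$. Hence
$$\nu\{x:\operatorname{dist}(x,V)\le\kappa\}\le\pi_0:=9\kappa^{-2}\epsilon\,e^{-c_1r/2}. \tag{11}$$

*Step 2: a conditional second moment.* The points are nonnegative and not all zero, so $\bar x\ne0$. Put $u=\bar x/\|\bar x\|$, $z=g^\top u$ and $\xi_x=x-(u^\top x)u$. Condition on $z$, with $|z|\le\sqrt{2\log r}$, and put $\Gamma=(1+|z|)/\kappa$.

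Call $x$ *good* if $\|\xi_x\|>\kappa$. For good $x$, the event $|g^\top x|\le\epsilon$ says that the standard normal variable $g^\top\xi_x/\|\xi_x\|$ lies in an interval $I_x\subset[-\Gamma,\Gamma]$ of length at least $2\epsilon$. Its probability satisfies $P_x\ge\epsilon r^{-C_3}$. Let $Y_x$ be the indicator of this event divided by $P_x$, and put $Y_x=0$ if $x$ is not good. Let $\mu_x$ be the mean of a standard normal variable conditioned on $I_x$.

For good $x,x'$, let $\rho$ be the cosine of the angle between $\xi_x$ and $\xi_{x'}$. Suppose first that $\operatorname{dist}(x',\operatorname{span}\{u,x\})>\kappa$, so that $1-\rho^2>\kappa^2$. For $|a|,|a'|\le\Gamma$, the ratio of the bivariate normal density to the product density is
$$\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho aa'-\rho^2(a^2+a'^2)}{2(1-\rho^2)}\le\frac{e^{\rho aa'}}{\sqrt{1-\rho^2}}\le1+\rho aa'+C\rho^2\Gamma^4e^{|\rho|\Gamma^2}.$$
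Therefore
$$\mathbb E[Y_xY_{x'}\mid z]\le1+\rho\mu_x\mu_{x'}+C\rho^2\Gamma^4e^{|\rho|\Gamma^2}. \tag{12}$$
The remaining good pairs have $\nu\otimes\nu$-measure at most $\pi_0$ by (11), and each has $\mathbb E[Y_xY_{x'}\mid z]\le r^{C_3}/\epsilon$. Their total contribution is exponentially small in $r$.

Taking $C\ge1$ makes the right side of (12) nonnegative, so we may average it over all good pairs. By (10), every unit projection of $\xi_x$ is centered and sub-Gaussian under $\nu$, with variance proxy $1/\lambda$. The linear term thus averages to
$$\Big\|\mathbb E_\nu\Big[\mathbb I_{\text{good}}\,\mu_x\frac{\xi_x}{\|\xi_x\|}\Big]\Big\|^2\le\frac{\Gamma^2}{\kappa^2\lambda}.$$
For the last term, fix $x$ and note that $|\rho|\le|\xi_x^\top\xi_{x'}|/(\kappa\|\xi_x\|)$. Since $\Gamma^2/\kappa\le\sqrt\lambda$ for large $r$, the sub-Gaussian bound shows that this term averages to $O(\Gamma^4/\lambda)$. Altogether,
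$$\mathbb E_{\nu\otimes\nu}\,\mathbb E[Y_xY_{x'}\mid z]\le1+O(\Gamma^4/r).$$

*Step 3: sampling.* Draw $n=\lceil r^{C_3+1}/\epsilon\rceil$ points from $\nu$, independently of each other and of $g$. Let $Z$ be the average of their $Y$ values. By (11), $\mathbb E[Z\mid z]\ge1-\pi_0$. The diagonal terms contribute at most $r^{C_3}/(n\epsilon)\le1/r$ to $\mathbb E[Z^2\mid z]$. Hence
$$\mathbb P(Z=0\mid z)\le\mathbb E[(Z-1)^2\mid z]=O(\Gamma^4/r).$$
Since $\mathbb E\Gamma^4=O(1)$ and $\mathbb P(|z|>\sqrt{2\log r})\le2/r$, the probability that no sampled point has $|g^\top x|\le\epsilon$ is $O(1/r)$. By Fubini's theorem, some fixed sample achieves this bound over $g$. Take it as $\mathcal H$. ∎
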